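# Gadget Games Achieve Near-Optimal Search over Independent Subgames

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in a two-player zero-sum imperfect-information game examines only the subgame that play reaches, yet its exploitability depends on what it would have done in all the others. *Gadget games* stand in for those other subgames. It has not been known which gadget is best, or whether solving a gadget can match the best search algorithm. We answer both questions for one round of subgame solving, when the contents of the subgames are drawn independently from known distributions. We introduce *lottery gadget games*. They can be fixed before any subgame is seen so that all their equilibria have expected exploitability within $\varepsilon$ of the best search algorithm of any kind. Their size is $(en/k)^{2k}\,\mathrm{poly}(n/\varepsilon)$, where $n$ counts the opponent's information sets at the root of a subgame and $k$ measures what the opponent observes privately after its first decision. There is no further dependence on the length of the game or the number of subgames. In hold'em, Liar's dice and Goofspiel, $k=1$ and the size is polynomial. We also construct games in which every algorithm needs $(n/k)^{\Omega(k)}$ bits per subgame for constant $\varepsilon$. In the same model, lottery gadgets give a near-optimal safe equilibrium refinement and can be learned from samples, at a cost polynomial in the gadget size and the number of subgames.

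## 1 Introduction

Many strategic interactions are too large to solve in advance, so an agent must do part of its reasoning during play. With perfect information, it can reason from the current position alone. With imperfect information, the right strategy in a subgame depends on the alternatives that the opponent passed up. Handling this dependence was central to expert and superhuman play in poker [Moravčík et al., 2017; Brown and Sandholm, 2018].

Unsafe subgame solving assumes that the opponent followed a known strategy in the past [Ganzfried and Sandholm, 2015]. The *resolving* and *max-margin* gadget games let the opponent choose its past, and guarantee a result no worse than a precomputed blueprint [Burch et al., 2014; Moravčík et al., 2016]. Brown and Sandholm [2017] added credit for the opponent's earlier mistakes and bounded the effect of errors in estimated values. Recent work carries gadgets over to policy-gradient methods [Kubíček et al., 2026b]. These guarantees do not say whether another algorithm with the same information would do better.

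Kubíček et al. [2026a] showed that much is at stake. Equilibria of one gadget can differ greatly in exploitability, and max-margin can discard solutions that resolving retains. They proposed a refinement, *gadget game sequential equilibrium* (GGSE), and identified the *optimal continuation strategy* as the ideal target. The *full gadget* of Milec et al. [2024] reaches that target given an exact value function, but grows with the length of the game. Both papers ask for a gadget without this growth.

Search is useful because it discovers things about a subgame that were not known beforehand. The same uncertainty applies to the subgames that are not reached, so the optimal continuation is generally unattainable. We therefore study the best attainable target: the least expected exploitability of any algorithm that sees only the subgame it reaches. As in Bayesian treatments of perfect-information search [Baum and Smith, 1997], we model the unexplored parts of the game as independent random variables. All our theorems concern this model and one round of subgame solving.

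Our contributions are as follows. 1. We prove that gadget games are complete: for every trunk and all subgame distributions, fixed lottery gadgets come within $\varepsilon$ of the best search algorithm, whichever equilibria the solver returns. Their size depends only on $n$, $k$ and $\varepsilon$. A variant covers search that sees its own subgame only through a noisy signal. 2. We show that replacing the prior of a GGSE by a lottery gadget is within $\varepsilon$ of the best rule for selecting among safe equilibria. 3. We prove that the dependence on $k$ is necessary, up to a constant in the exponent. 4. We give an algorithm that learns the gadgets from sampled subgames.

The closest earlier idea is the *distributional alternative payoffs* of Brown and Sandholm [2017], who randomize terminate values as a hedge against estimation error. In poker-like games, the first stage of our gadget has that form. The optimality theorem, the construction for general games and the size bounds are new. Our proofs borrow the team viewpoint of Radner [1962], sensitivity sampling [Langberg and Schulman, 2010], and the standard information bound for the index problem [Kremer et al., 1999].

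## 2 Background and Notation

We consider finite two-player zero-sum games with perfect recall, in the factored-observation formalism [Kovařík et al., 2022]. An *information set* collects the histories consistent with one player's actions and observations. A *public state* collects those consistent with the public observations.

Player 1, called *the player*, runs the search and receives a utility $u\in[0,1]$. Player 2, *the opponent*, receives the *deficit* $1-u$. The *exploitability* of a strategy is the value of the game minus the utility that the strategy guarantees. We represent the player's strategies as realization plans, which form a polytope on which payoffs are linear [Koller et al., 1996].

We write $(a)_+=\max(a,0)$, $\mathbf 1$ for the all-ones vector, $\operatorname{avg}(x)$ for the mean coordinate of $x$, and $\|x\|$ for its Euclidean norm. Vector inequalities are coordinatewise.

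### 2.1 Subgame Solving

Fix $m$ public states, none preceding another. Each is the root of a *subgame*, and the rest of the game is the *trunk*. The player's trunk strategy is fixed but arbitrary.

Let $I_j$ be the opponent's information sets at the root of subgame $j$. For $i\in I_j$, let $p_i$ be the probability of reaching $i$ when the opponent plays toward it. We discard information sets with $p_i=0$ and subgames that have no others. Put $n=\max_j|I_j|$.

To *enter at $i$* means that chance draws a history of $i$ in proportion to its reach by chance and the player, and the subgame is played from there. For a subgame strategy $\sigma$, let $d_i(\sigma)\in[0,1]$ be the opponent's best expected deficit after entering at $i$. This is one minus the counterfactual best-response value. It is convex and piecewise linear in $\sigma$.

For a pure trunk strategy $y$ of the opponent, let $y(i)\in\{0,1\}$ indicate whether $y$ plays toward $i$. Let $a(y)$ be the contribution to its expected deficit from histories that end in the trunk. Define
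$$H(x)=\max_y\Big(a(y)+\sum_j\sum_{i\in I_j}y(i)\,p_i\,x_i\Big).\tag{1}$$
Subgame strategies with deficits $d=(d_1,\dots,d_m)$, where $d_j\in[0,1]^{I_j}$, guarantee the player exactly $1-H(d)$. The function $H$ is convex and nondecreasing. Since $\sum_i y(i)p_i\le1$, it is $1$-Lipschitz in the maximum norm.

In this notation, unsafe solving minimizes a linear function of the deficits. Given terminate values $\bar d$, resolving minimizes $\sum_i p_i(d_i-\bar d_i)_+$ and max-margin minimizes $\max_i(d_i-\bar d_i)$. A GGSE breaks the remaining ties by a linear function with positive coefficients, determined by its prior.

### 2.2 Search Algorithms

Each subgame has finitely many possible *variants*. A variant specifies everything below the root: actions, observations, chance probabilities and payoffs. The variants $\xi_1,\dots,\xi_m$ are drawn independently from known distributions. We place no bound on their number or size.

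**Definition 1.** A *search algorithm* assigns a strategy $\sigma_j(\xi_j)$ to every variant of every subgame. Its *expected exploitability* is the expectation, over the variants, of the exploitability of the combined strategy in the realized game. The minimum over all search algorithms is $\mathrm{OPT}$.

The algorithm may know the trunk and all the distributions, and may use unlimited computation. Private randomization adds nothing, because realization plans can be averaged. The opponent best responds with knowledge of all the variants. Minimizing expected exploitability is equivalent to minimizing $\mathbb E\,H(d)$. When nothing is uncertain, $\mathrm{OPT}$ is the exploitability of an optimal continuation of the trunk strategy.

## 3 Example

Chance deals the opponent one of two equally likely hands. The opponent then publicly chooses subgame L or R. Thus $H=\frac12\sum_{i=1}^2\max(d_{L,i},d_{R,i})$.

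First suppose that the player has two actions in each subgame. An estimated model says that their utilities against the two hands are $(1,0)$ and $(0,1)$. In truth, the second action in L gives $(0,1-\gamma)$ and the first action in R gives $(1-\gamma,0)$.

On reaching L, the full gadget sees the true L and the estimated R. The estimated R can match any utility vector $v$ available in L, so the gadget maximizes $(v_1+v_2)/2$ and uniquely selects the first action. On reaching R, it selects the second. Each hand can now hold the player to $0$, whereas uniform play guarantees $(1-\gamma)/2$.

**Observation 1.** *For every $\gamma\in(0,1)$, there are a game and a value function with error at most $\gamma$ for which using the full gadget in each subgame gives exploitability at least $(1-\gamma)/2$.*

This is a failure of consistency between subgames, of the kind studied by Šustr et al. [2021]. Each solve counts on an adjustment that the other will not make. Definition 1 accounts for what is actually played in both.

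Next suppose that L has no decisions and that its deficits $\theta_1,\theta_2$ are uniform on a fine grid in $[0,1]$. The solver in R does not see them. As the grid becomes finer,
$$\mathbb E\,H=\text{const}+\tfrac12\sum_i\mathbb E\,(d_{R,i}-\theta_i)_+\;\longrightarrow\;\text{const}+\tfrac14\|d_R\|^2 .$$
The best rule minimizes a Euclidean norm, which none of the objectives of Section 2.1 does.

**Observation 2.** *There are a game of this form and a constant $c>0$ with the following property. For all terminate values and priors fixed before the variants are drawn, unsafe solving, resolving GGSE and max-margin GGSE each have expected exploitability at least $\mathrm{OPT}+c$.*

The proofs of this observation and of all later statements are in Appendix A.

## 4 Lottery Gadget Games

We begin by describing how the rest of the game looks from one subgame. A *first decision* is a trunk information set at which the opponent has, for the first time, more than one legal action.

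**Definition 2.** Two members of $I_j$ are in the same *block* if they follow the same first decision. A member that follows none is a block by itself. A *plan* is a nonempty subset $S$ of a block such that one pure strategy of the opponent plays toward every member of $S$. Let $k$ be the largest size of a plan, and $M$ the largest number of plans in one subgame.

Always $M\le(en/k)^k$. Suppose that the opponent receives no private observation after its first decision. Then that decision, its pure strategy and the public observations determine its information set. Hence $k=1$ and $M=n$. This holds in Texas and Leduc hold'em, Liar's dice, and imperfect-information Goofspiel.

Given a *toll* $t_S\ge0$ for each plan $S$ of a block $B$, define for all real vectors $x$
$$\ell_B(x;t)=\max_{\text{plans }S\subseteq B}\Big(\sum_{i\in S}p_ix_i-t_S\Big)_+ .\tag{2}$$

**Lemma 1.** *Fix the deficits $x_{-j}$ outside subgame $j$. There are tolls $t$, depending only on $x_{-j}$, such that for all $x_j\ge0$,*
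$$H(x_j,x_{-j})-H(0,x_{-j})=\sum_B\ell_B(x_j;t).$$

The toll of $S$ is what the opponent gives up elsewhere by committing to $S$. When the other subgames are uncertain, the tolls are random. This suggests the following game.

**Definition 3.** A *lottery gadget game* for subgame $j$ has parameters $\mu,\delta\in(0,1)$ with $1/\delta$ an integer, a tremble weight $w_0>0$, and a list of *scenarios*. A scenario $(B,t,w)$ consists of a block, tolls for its plans, and a positive weight. Play proceeds as follows.

1. Chance draws a scenario or the tremble, in proportion to the weights, and shows it to the opponent.
2. In a scenario, the opponent either terminates or pays $t_S$ for a plan $S$. Chance then selects each $i\in S$ with probability $p_i$ and otherwise ends the game. In the tremble, chance selects $i\in I_j$ uniformly.
3. With probability $1-\mu$, the opponent enters at $i$. With probability $\mu$ there is a *redeal*: chance shows the opponent a uniform $i'\in I_j$ and a uniform fee in $\{\delta,2\delta,\dots,1\}$. The opponent either terminates or pays the fee and enters at $i'$.

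The player observes none of these steps. The opponent receives the subgame's deficit if it enters, minus its payments. The *size* of the gadget is the number of nodes in these three steps. A *$\delta$-solution* is a player strategy that holds the opponent to at most $1+\delta$ times its equilibrium payoff.

For a block with one member, a scenario is a resolving decision with a random terminate value. For a block whose members differ by hidden actions, a scenario is a max-margin choice with an option to terminate. The two classical gadgets thus correspond to different sources of hidden information.

**Theorem 1.** *For every trunk, all independent subgame distributions and every $\varepsilon\in(0,1)$, there are lottery gadgets with $1/\delta=O(n/\varepsilon^3)$ and size*
$$M^2\,\mathrm{poly}(n/\varepsilon),$$
*fixed before the variants are drawn, with the following property. Every search algorithm that plays a $\delta$-solution of the gadget in each realized subgame has expected exploitability at most $\mathrm{OPT}+\varepsilon$. In particular, this holds for every choice of Nash equilibria.*

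The polynomial is universal. The length of the trunk and the number of subgames matter only through $n$ and $M$. The theorem applies to every trunk strategy, including the best one.

As in any team problem, an optimal rule for one subgame is a best response to the rules used in the others. Two obstacles separate this fact from the theorem.

The first is that best responses need not be compatible. Suppose that the opponent can stop with utility $1/2$, or let a fair coin choose between two subgames in which the player picks utility $0$ or $1$. If the player picks $1$ in one subgame, either choice is optimal in the other. Picking $0$ in both loses $1/2$. The tremble and the redeal remove such ties consistently.

The second is that errors from $m$ subgames can add up, and $m$ can be exponential in the length of the game. Approximating each objective to within $\varepsilon/m$ by direct sampling would give enormous gadgets. We instead approximate each objective *up to a small shift of its argument*, which needs a number of scenarios independent of $m$ (Lemma 2). The redeal converts this into a uniform bound on the deficits of every solution, however rarely the subgame matters (Lemma 3). Uniform errors do not accumulate, because $H$ is Lipschitz in the maximum norm.

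### 4.1 Noisy Knowledge of the Reached Subgame

Search with an inexact evaluation does not learn even its own subgame exactly. Suppose that the algorithm sees only a signal $z_j=z_j(\xi_j)$, with any noise included in the variant. Assume that all variants of a subgame share the player's information sets and actions, with at most $N$ player sequences.

We change the gadget in two ways. First, chance draws a variant from the posterior given $z_j$ and shows it to the opponent. Second, the redeal offers a uniformly chosen player sequence in place of a root information set. If the opponent pays the fee, the player is led along that sequence, and the opponent receives $1$ if the player takes all its actions.

**Theorem 2.** *In this model, there are modified gadgets all of whose equilibria have expected exploitability within $\varepsilon$ of the best algorithm with the same signals. The scenarios do not depend on the signal. Below each initial draw of a variant, the size is $M^2\,\mathrm{poly}(n,N,1/\varepsilon)$.*

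## 5 Choice of Equilibrium

Theorem 1 optimizes an expectation, so it can do worse than the blueprint in a particular realization. To retain safety, we can require an equilibrium of a safe gadget. This returns us to the question of Kubíček et al. [2026a]: which equilibrium should be played?

Fix a *base gadget*, such as resolving or max-margin, for each variant of each subgame. A *selection rule* is a search algorithm that always plays an equilibrium strategy of the base gadget. In the *$\beta$-mixture*, chance chooses a lottery gadget with probability $\beta$ and the base gadget otherwise. Only the opponent sees this choice.

**Theorem 3.** *For independent subgames and every $\varepsilon\in(0,1)$, there are lottery gadgets of the size in Theorem 1 such that the following holds for all sufficiently small $\beta>0$. Playing any equilibrium strategy of each $\beta$-mixture is a selection rule, and its expected exploitability is within $\varepsilon$ of the best selection rule.*

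A GGSE perturbs the base gadget with an opponent who follows a fixed prior. Theorem 3 perturbs it with an opponent who reacts to random tolls. No other refinement can improve on this by more than $\varepsilon$ in expectation, and the safety guarantee of the base gadget holds in every realization.

## 6 Cost of Private Observations

The bound in Theorem 1 is exponential in $k$. We now show that this cost is inherent.

An algorithm uses *$b$-bit summaries* if it has two phases. The offline phase knows the trunk and all the distributions, and writes $b$ bits for each subgame. The online phase sees the trunk, the reached subgame and its variant, and that subgame's bits. The phases may share a random seed, and neither is computationally restricted. Solving a gadget with a $b$-bit description is a special case.

**Theorem 4.** *Let $k\ge1$ and $q\ge256$ be integers, and let $n=kq$. There is a family of games with independent subgames, parameters $n$ and $k$, and $\mathrm{OPT}=0$, such that every algorithm using*
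$$b\le\tfrac1{200}\,(n/k)^{k/8}$$
*bits per summary has expected exploitability at least $1/40$ on some member of the family.*

For fixed $\varepsilon$, the gadgets of Theorem 1 can be written in $(n/k)^{O(k)}$ bits on this family. The exponent is therefore tight up to a constant factor. With $q=256$, the lower bound is $2^{\Omega(n)}$, although the game needs only $O(n)$ binary moves. Summaries that store a few numbers of polynomial precision per root information set cannot be near-optimal in these games.

## 7 Learning the Lotteries

The gadgets of Theorem 1 are defined through an optimization over all variants. They can be obtained without enumerating the variants or knowing their probabilities.

**Theorem 5.** *In the setting of Theorem 1, suppose that the trunk is given and the variants can be sampled. A randomized offline procedure produces, for each subgame, a sampler of lottery gadgets of the size in Theorem 1. Privately drawing a gadget and playing any $\delta$-solution has expected exploitability at most $\mathrm{OPT}+\varepsilon$, averaged also over the offline randomness. The procedure uses $\mathrm{poly}(m,M,n,1/\varepsilon)$ samples, trunk best responses, and convex quadratic programs on single subgames.*

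The procedure runs stochastic subgradient descent in the space of search algorithms and stores the iterates implicitly. Its offline cost and the stored samplers grow with $m$. The game solved during play does not.

## 8 Conclusions and Future Research

We compared gadget games with all algorithms that have the same information. For one round of search over independent subgames, lottery gadgets come arbitrarily close to the best of them, with or without the requirement to select a safe equilibrium. Their size is governed by the opponent's private observations after its first decision, and our upper and lower bounds agree up to a constant in the exponent.

Independence cannot simply be dropped. With correlated variants, the payoff of a dominated action could reveal the contents of another subgame, and a fixed lottery gadget would ignore it. We have also not treated nested solving, where approximation errors could accumulate across levels. Finally, our polynomials are large and we report no experiments. Whether a few learned scenarios capture most of the gain in practice remains open.

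## A Theorems and Observations

### Proof of Observation 2

Choose four points $v\in(0,1)^2$ on which each of $v_1$, $v_2$, $v_1-v_2$ and $v_1/v_2$ takes four distinct values. For each point, take the segment of length $2r$ centered at $v$ and perpendicular to $v$. Choose $r>0$ so small that the segments lie in the square and no level line of $d_1$, $d_2$ or $d_1-d_2$ meets two of them.

Subgame R has four equally likely variants. In each, the deficit vectors of the player's two actions are the endpoints of one segment. The deficits in L are uniform on $\{1/K,\dots,1\}$.

The resolving and max-margin objectives are affine away from at most two of the level lines above. Each is therefore affine on at least two segments. A nonzero linear function is constant on at most one segment, since their directions differ. Hence on some segment the gadget objective is affine and the prior's objective is nonconstant. There the GGSE is an endpoint. Unsafe solving likewise selects an endpoint on some segment.

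For $x\in[0,1]$ and $\theta$ uniform on $\{1/K,\dots,1\}$,
$$x^2/2-1/K\le\mathbb E\,(x-\theta)_+\le x^2/2,\tag{3}$$
because $\theta$ is a uniform variable on $[0,1]$ rounded up. Each center minimizes $\|d\|^2$ on its segment, and the endpoints exceed that minimum by $r^2$. The excess over playing the centers is thus at least $r^2/16-1/K$, which is positive for large $K$. ∎

### Proof of Lemma 1

By perfect recall, a pure trunk strategy has one component for each first decision, which governs that decision and all later ones below it. Whether the opponent plays toward a given terminal history or root information set depends on at most one component. The maximum in (1) therefore splits into a constant, the terms $p_ix_i$ for root information sets that follow no decision, and one maximum for each first decision.

For $i\in I_j$, a term $p_ix_i$ has the form (2) with toll zero. A first decision that precedes no member of $I_j$ contributes nothing to the difference in the lemma.

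Consider a first decision with block $B\subseteq I_j$. For a plan $S\subseteq B$, or for $S=\emptyset$, let $c_S$ be the largest contribution from outside subgame $j$ among components that play toward all of $S$. For $x_j\ge0$, the maximum belonging to this decision equals
$$\max_S\Big(c_S+\sum_{i\in S}p_ix_i\Big).$$
Indeed, a component attaining $c_S$ earns at least the displayed term. Conversely, any component earns at most the term for the set of members of $B$ that it plays toward.

At $x_j=0$ the maximum is $c_\emptyset$. Subtracting it gives (2) with $t_S=c_\emptyset-c_S\ge0$. ∎

### Two Approximation Lemmas

If $\Lambda$ is convex and nondecreasing with $\Lambda(0)=0$, then for $x\le\mathbf 1$ and $\gamma\in[0,1]$,
$$\Lambda(x-\gamma\mathbf 1)\le\Lambda((1-\gamma)x)\le(1-\gamma)\Lambda(x).\tag{4}$$

**Lemma 2.** *Let $1/\delta\ge2$ be an integer, let $w_0>0$, and let*
$$\Lambda(x)=w_0\operatorname{avg}(x)+\sum_B\mathbb E\,\ell_B(x;t)$$
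*for any finitely supported distribution of nonnegative tolls. One can sample $O(Mn\delta^{-3}\log(1/\delta))$ scenarios such that, with probability at least $1-\delta$, the function*
$$\tilde\Lambda(x)=w_0\operatorname{avg}(x)+\sum_{(B,t,w)}w\,\ell_B(x;t)$$
*satisfies $\Lambda(x-5\delta\mathbf 1)\le\tilde\Lambda(x)\le\Lambda(x)$ for all $x\in[0,1]^{I_j}$.*

*Proof.* The linear term satisfies both inequalities, so we treat each block separately. Let $B$ have $M_B$ plans. Put $f(x)=\mathbb E\,\ell_B(x;t)$ and $p(S)=\sum_{i\in S}p_i$.

*Rounding.* Round each $t_S$ up to a multiple of $\delta p(S)$ and cap it at $p(S)$. Call the result $\tau_S$, and let $f'(x)=\mathbb E\,\ell_B(x;\tau)$. Each $\tau_S$ takes at most $1+1/\delta$ values. For $x\le\mathbf 1$, a plan with toll $p(S)$ contributes zero, so
$$f(x-\delta\mathbf 1)\le f'(x)\le f(x).\tag{5}$$

*Sensitivities.* Let $\pi_S$ be the probability mass function of $\tau_S$. Define
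$$\kappa(\tau)=\sum_S\frac1{\pi_S(\tau_S)},\qquad Z=\mathbb E\,\kappa(\tau)\le M_B(1+1/\delta).$$
Fix $x$ and $\tau$, and let $S$ attain the maximum in $\ell_B(x;\tau)$. Every toll vector with the same $S$-coordinate gives at least the same value. Therefore $f'(x)\ge\pi_S(\tau_S)\,\ell_B(x;\tau)$, and so
$$\ell_B(x;\tau)\le\kappa(\tau)f'(x).$$

*Sampling.* Draw $W$ toll vectors independently, choosing $\tau$ with probability $\Pr[\tau]\kappa(\tau)/Z$ and giving it weight $Z/(W\kappa(\tau))$. Let $\hat f$ be the weighted sum of their functions $\ell_B$. Then $\hat f(x)$ is an average of $W$ independent variables in $[0,Zf'(x)]$ with mean $f'(x)$. By the multiplicative Chernoff bound,
$$\Pr\big[\,|\hat f(x)-f'(x)|>\tfrac\delta3f'(x)\,\big]\le2\exp\!\big(-\delta^2W/(27Z)\big).$$
Take a union bound over the at most $n$ blocks and the grid $\{-\delta,0,\delta,\dots,1\}^B$. For a suitable $W=O(Zn\delta^{-2}\log(1/\delta))$, with probability at least $1-\delta$, every block satisfies
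$$(1-\delta)f'(g)\le\hat f(g)\le(1+\delta)f'(g)\tag{6}$$
at every grid point $g$. This remains true if the weights are rounded with relative error at most $\delta/3$.

*Extension from the grid.* Put $\tilde f(x)=\hat f(x-\delta\mathbf 1)/(1+\delta)$. This is again a weighted sum of scenarios, with tolls $\tau_S+\delta p(S)$. Given $x\in[0,1]^B$, round it down to a grid point $g$, so that $x-\delta\mathbf 1\le g\le x$. By (5), (6) and monotonicity,
$$\tilde f(x)\le\frac{\hat f(g)}{1+\delta}\le f'(g)\le f(x),$$
and
$$\tilde f(x)\ge\frac{1-\delta}{1+\delta}\,f'(g-\delta\mathbf 1)\ge(1-2\delta)f(x-3\delta\mathbf 1)\ge f(x-5\delta\mathbf 1).$$
The last step is (4). Summing over the blocks proves the inequalities and the bound on the number of scenarios. ∎

**Lemma 3.** *Let $X$ be a finite set. Let $\Lambda:\mathbb R^X\to\mathbb R$ be convex, nondecreasing and strictly increasing in the direction $\mathbf 1$, with $\Lambda(0)=0$. On a convex set $\Sigma$, let $d:\Sigma\to[0,1]^X$ and $\phi:\Sigma\to[0,1]^\nu$ have convex coordinates. For $\mu,\delta\in(0,1)$, put*
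$$D(\sigma)=(1-\mu)\,d(\sigma)+\frac{\mu\|\phi(\sigma)\|^2}{2\nu}\,\mathbf 1 .$$
*Suppose that $\sigma^*$ minimizes $\Lambda\circ D$ on $\Sigma$, and that $G$ satisfies*
$$\Lambda(D(\sigma)-6\delta\mathbf 1)\le G(\sigma)\le\Lambda(D(\sigma))\quad\text{for all }\sigma\in\Sigma.\tag{7}$$
*Then every $\sigma\in\Sigma$ with $G(\sigma)\le(1+\delta)G(\sigma^*)$ satisfies*
$$\|\phi(\sigma)-\phi(\sigma^*)\|^2\le28\nu\delta/\mu .$$

*Proof.* Write $V=\Lambda(D(\sigma^*))\ge0$. By (4) and (7),
$$\Lambda(D(\sigma)-7\delta\mathbf 1)\le(1-\delta)G(\sigma)\le(1-\delta^2)V\le V.$$
Let $\bar\sigma=(\sigma+\sigma^*)/2$ and $\rho=\mu\|\phi(\sigma)-\phi(\sigma^*)\|^2/(8\nu)$. Convexity of $d$ and $\phi$, nonnegativity of $\phi$, and the parallelogram identity give
$$D(\bar\sigma)+\rho\mathbf 1\le\tfrac12\big(D(\sigma)+D(\sigma^*)\big).$$
Consequently,
$$\Lambda\big(D(\bar\sigma)+(\rho-\tfrac72\delta)\mathbf 1\big)\le\tfrac12\Lambda(D(\sigma)-7\delta\mathbf 1)+\tfrac12V\le V\le\Lambda(D(\bar\sigma)).$$
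Strict increase in the direction $\mathbf 1$ forces $\rho\le7\delta/2$, which is the claim. ∎

The conclusion does not depend on how fast $\Lambda$ increases. This is why a tremble of weight $\mu/m$ below costs nothing in size.

### Proof of Theorem 1

For use in Theorem 3, we allow the strategies in each variant to be restricted to a nonempty polytope $\Sigma_j(\xi_j)$. Let $H_{\min}$ be the minimum of $\mathbb E\,H(d)$ over algorithms that obey these restrictions. Set
$$\mu=1/\lceil7/\varepsilon\rceil,\qquad\delta=\mu^3/(28n),\qquad w_0=\mu/m.$$

*A reference algorithm.* For deficits $d_j$ in subgame $j$, put
$$D_j=(1-\mu)\,d_j+\frac{\mu\|d_j\|^2}{2|I_j|}\,\mathbf 1 .$$
Then $D_j\in[0,1]^{I_j}$ and $\|D_j-d_j\|_\infty\le\mu$. By compactness, some search algorithm $\sigma^*$ minimizes
$$J=\mathbb E\Big[H(D_1,\dots,D_m)+w_0\sum_j\operatorname{avg}(D_j)\Big].\tag{8}$$
Let $d^*$ be its deficits. Every algorithm satisfies $\mathbb E\,H(d)-\mu\le J\le\mathbb E\,H(d)+2\mu$. Hence
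$$\mathbb E\,H(d^*)\le H_{\min}+3\mu.\tag{9}$$

*The objective of one subgame.* Apply Lemma 1 to the random vector $D_{-j}$ produced by $\sigma^*$. With the resulting random tolls, define
$$\Lambda_j(x)=w_0\operatorname{avg}(x)+\sum_B\mathbb E\,\ell_B(x;t).$$
By independence, conditioning on $\xi_j$ does not change the distribution of the tolls. As a function of the single strategy $\sigma_j(\xi_j)$, the objective $J$ therefore equals $\Pr[\xi_j]\,\Lambda_j(D_j)$ plus a constant. So $\sigma_j^*(\xi_j)$ minimizes $\Lambda_j\circ D_j$ on $\Sigma_j(\xi_j)$, for every variant of positive probability.

*The gadget.* Take a successful list of scenarios from Lemma 2 for $\Lambda_j$. It does not depend on $\xi_j$. Against a strategy with deficits $d_j$, the opponent's values at the start of step 3 form the vector
$$\tilde D_j=(1-\mu)\,d_j+\mu\,\mathbb E\,(d_{j,i'}-U)_+\,\mathbf 1,$$
where $i'$ and the fee $U$ are uniform. By (3), $D_j-\delta\mathbf 1\le\tilde D_j\le D_j$, and clearly $\tilde D_j\ge0$. The opponent's best payoff in the gadget, multiplied by the total weight, is $G=\tilde\Lambda_j(\tilde D_j)$. Lemma 2 now gives (7).

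*Exploitability.* Apply Lemma 3 with $\phi=d_j$. Every strategy that minimizes $G$ on $\Sigma_j(\xi_j)$ up to a factor $1+\delta$ satisfies
$$\|d_j-d_j^*\|^2\le28n\delta/\mu=\mu^2 .$$
This holds for every subgame and every variant. Thus $H(d)\le H(d^*)+\mu$ in every realization. By (9), $\mathbb E\,H(d)\le H_{\min}+4\mu\le H_{\min}+\varepsilon$.

*Size.* There are $O(Mn\delta^{-3}\log(1/\delta))$ scenarios. Each has at most $M$ plans, each plan has at most $k\le n$ members, and each member leads to $O(n/\delta)$ nodes in step 3. The tremble adds $O(n^2/\delta)$ nodes. The total is $M^2\,\mathrm{poly}(n/\varepsilon)$. ∎

### Proof of Theorem 2

Let subgame $j$ have $N_j\le N$ player sequences, so that its realization plans lie in $[0,1]^{N_j}$. Repeat the preceding proof with $\delta=\mu^3/(28N^2)$ and
$$D_j(\sigma,\xi_j)=(1-\mu)\,d_j(\sigma,\xi_j)+\frac{\mu\|\sigma\|^2}{2N_j}\,\mathbf 1,$$
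minimizing (8) over algorithms that depend only on the signals. Inequality (9) and the definition of $\Lambda_j$ are unchanged. By independence, $\sigma_j^*(z_j)$ minimizes $\mathbb E[\Lambda_j(D_j(\sigma,\xi_j))\mid z_j]$.

In the modified redeal, accepting a sequence earns the opponent the corresponding coordinate of $\sigma$, minus the fee. So (3) again gives $D_j-\delta\mathbf 1\le\tilde D_j\le D_j$. Up to normalization, the opponent's best payoff is $G=\mathbb E[\tilde\Lambda_j(\tilde D_j)\mid z_j]$.

Apply Lemma 3 with $\phi(\sigma)=\sigma$, with $X$ the set of pairs $(i,\xi_j)$ consistent with $z_j$, and with $\Lambda(x)=\mathbb E[\Lambda_j(x(\cdot,\xi_j))\mid z_j]$. Every equilibrium strategy satisfies $\|\sigma-\sigma^*\|^2\le28N\delta/\mu=\mu^2/N$.

Each deficit is a maximum of linear functions of $\sigma$ with coefficients in $[0,1]$. It therefore changes by at most $\|\sigma-\sigma^*\|_1\le\sqrt N\,\|\sigma-\sigma^*\|\le\mu$ in every variant. The exploitability and size bounds follow as before. ∎

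### Proof of Theorem 3

Let $\Sigma_j(\xi_j)$ be the polytope of the player's equilibrium strategies in the base gadget. The proof of Theorem 1 gives lottery gadgets such that minimizing their objectives over these polytopes is within $\varepsilon$ of the best selection rule.

Fix a variant. Let $F$ and $G$ be the opponent's best payoffs in the base and lottery gadgets. The equilibrium strategies of the mixture minimize $(1-\beta)F+\beta G$.

Subdivide the strategy polytope into finitely many polytopes on which both functions are affine. For sufficiently small $\beta>0$, every vertex of this subdivision that minimizes the mixture minimizes $F$, and minimizes $G$ among the minimizers of $F$. Every minimizer of the mixture is a convex combination of such vertices in one cell, so it has the same property. There are finitely many variants, so one threshold for $\beta$ works for all of them. ∎

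### Proof of Theorem 4

*A code.* At most $2^kq^{3k/4}$ words of $\{1,\dots,q\}^k$ agree with a given word in more than $k/4$ positions. Greedy selection therefore yields at least $(q/16)^{k/4}\ge q^{k/8}\ge2$ words, any two of which agree in at most $k/4$ positions. Form $P=\lfloor q^{k/8}/2\rfloor$ disjoint pairs $(c_{r,0},c_{r,1})$ of these words. Then $P\ge q^{k/8}/4$, so $b\le P/50$.

*The games.* The family is indexed by $s\in\{0,1\}^P$, and all its members have the same trunk. The opponent either stops, giving the player utility $3/8$, or publicly picks a branch $j\in\{1,\dots,10P\}$. It then privately observes a uniform position $l\in\{1,\dots,k\}$ and secretly picks a symbol $a\in\{1,\dots,q\}$. A fair public coin leads to subgame $A_j$ or $C_j$.

Every subgame has its own independent uniform variant $r\in\{1,\dots,P\}$.

- In $A_j$ nobody moves. The deficit is $1$ if $a=c_{r,s_r}(l)$ and $0$ otherwise.
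- In $C_j$ the player picks a bit $e$. The deficit is $1$ if $a=c_{r,e}(l)$ and $0$ otherwise.

Each subgame has the $n=kq$ root information sets $(l,a)$, which form one block. The largest plans have size $k$. The variants of $C_j$ do not depend on $s$.

Suppose that $A_j$ uses the word $\alpha$, that $C_j$ has variant $r$, and that the player picks $e$ with probability $\lambda_e$. The symbol $a=\alpha(l)$ earns the opponent at least $1/2$, and any other symbol earns at most $1/2$. The player's guaranteed utility in branch $j$ is therefore
$$\tfrac12-\tfrac12\sum_e\lambda_e\operatorname{agr}(\alpha,c_{r,e}),\tag{10}$$
where $\operatorname{agr}$ is the fraction of agreeing positions.

The choice $e=1-s_r$ never gives the word $\alpha$, so it guarantees $3/8$. Hence every realized game has value $3/8$, and $\mathrm{OPT}=0$. On the other hand, suppose that $A_j$ and $C_j$ have the same variant $r$ and that $\lambda_{s_r}\ge1/3$. Then (10) is at most $1/3$, and the exploitability is at least $1/24$.

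*Information.* Draw $s$ uniformly and fix $j$. Let $Y$ be the summary for $C_j$ and $\omega$ the seed. Let $\eta_j(s,r)$ be the probability, including the seed, that the player picks $s_r$ in variant $r$. Let $\bar\eta_j$ be its mean over $s$ and $r$.

The complement of the player's bit is a guess of $s_r$ from $(Y,\omega)$, with average error $\bar\eta_j$. Independence of the bits of $s$, Fano's inequality and concavity of the binary entropy $h$ give
$$b\ge I(s;Y\mid\omega)\ge\sum_rI(s_r;Y\mid\omega)\ge P\,\big(1-h(\bar\eta_j)\big).$$
Thus $h(\bar\eta_j)\ge0.98>h(0.4)$, and $\bar\eta_j\ge0.4$. It follows that $\eta_j(s,r)\ge1/3$ for at least a tenth of the pairs $(s,r)$.

*Amplification.* Let $f_j(s)$ be the fraction of $r$ with $\eta_j(s,r)\ge1/3$. By averaging, some $s$ has $\sum_jf_j(s)\ge P$. Fix it. In branch $j$, the two variants coincide at such an $r$ with probability $f_j(s)/P$, independently across branches. This happens in some branch with probability at least $1-\exp(-1)$. The expected exploitability is at least $(1-\exp(-1))/24>1/40$. ∎

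We also justify the upper bound in bits stated after Theorem 4. In this family $M\le(q+1)^k$ and $p_i=1/(2k)$. The tolls in Lemma 2 lie on a grid, and the weights need only $O(\log(1/\delta))$ significant bits. Every nonzero probability $\pi_S(\tau_S)$ is at least $P^{-20P}$, so for fixed $\varepsilon$ the binary exponents of the weights need $O(k\log q)$ bits. Each gadget therefore has a description of $q^{O(k)}$ bits.

### Proof of Theorem 5

Use the parameters and notation from the proof of Theorem 1. Let $\mathcal D_j(\xi_j)$ be the set of vectors in $[0,1]^{I_j}$ that are at least the deficit vector of some strategy. By sequence-form duality, projection onto this polytope is a convex quadratic program on one subgame.

*Optimization.* View (8) as a function of the maps $\xi_j\mapsto d_j(\xi_j)\in\mathcal D_j(\xi_j)$, with the norm
$$\|d\|_{L^2}^2=\sum_j\mathbb E\,\|d_j(\xi_j)\|^2 .$$
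The tremble term makes $J$ strongly convex with modulus $\lambda=\mu^2/(mn)$. By monotonicity, its minimizer is $d^*$.

For a vector $d$ of deficits, let $g(d)$ be the subgradient of the bracketed expression in (8) given by a trunk best response, with a fixed tie-breaking rule. Each row of the Jacobian of $d\mapsto D$ is nonnegative and sums to at most $1$. Hence $\|g(d)\|_1\le1+\mu\le2$.

Start with $d^1\equiv\mathbf 1$. At step $s$, sample a profile $\xi^s$ of variants. For every $j$ and every variant $\xi_j$, define
$$\hat g^s_j(\xi_j)=g_j\big(d^s_j(\xi_j),\,d^s_{-j}(\xi^s_{-j})\big),\qquad
d_j^{s+1}(\xi_j)=\operatorname{Proj}_{\mathcal D_j(\xi_j)}\Big(d^s_j(\xi_j)-\frac{\hat g^s_j(\xi_j)}{\lambda s}\Big).$$
By independence, the mean of $\hat g^s_j(\xi_j)$ over $\xi^s$ is the conditional mean of $g_j(d^s(\xi))$ given $\xi_j$. Thus $\hat g^s$ is an unbiased subgradient of $J$, and $\|\hat g^s\|_{L^2}^2\le4m$.

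Lemma 1 of Rakhlin et al. [2012] concerns projected stochastic subgradient descent on a $\lambda$-strongly convex function, with steps $1/(\lambda s)$ and subgradient second moments at most $\Gamma^2$. It bounds the mean squared distance of iterate $K$ from the minimizer by $4\Gamma^2/(\lambda^2K)$. Here it gives
$$\mathbb E\,\|d^K-d^*\|_{L^2}^2\le16m/(\lambda^2K).$$

We store only the vectors $d^s(\xi^s)$. For any variant, $d_j^K(\xi_j)$ can then be evaluated by replaying the recursion, with at most $K$ best responses and $K$ projections.

*Estimating the tolls.* Draw $K$ fresh profiles and evaluate $d^K$ and the corresponding vectors $D$ on them. Compute the tolls of Lemma 1, each by a trunk best response with some actions forced. Let $\hat\Lambda_j$ be $\Lambda_j$ with this empirical distribution of tolls, and put
$$\gamma=\max_j\;\sup_{x\in[0,1]^{I_j}}|\hat\Lambda_j(x)-\Lambda_j(x)| .$$

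The quantity $H(x,x_{-j})-H(0,x_{-j})$ lies in $[0,1]$. In the maximum norm it is $1$-Lipschitz in $x$ and $2$-Lipschitz in $x_{-j}$, and $d\mapsto D$ is $1$-Lipschitz. Lemma 1 and Hoeffding's inequality on a grid of mesh $1/K$ therefore give
$$\mathbb E\,\gamma\le2\,\mathbb E\,\|d^K-d^*\|_{L^2}+O\Big(\sqrt{(n\log K+\log m)/K}\Big).$$
Some $K=\mathrm{poly}(m,n,1/\varepsilon)$ makes this at most $\lambda\mu^3/4$. By Markov's inequality, $\gamma\le\lambda\mu^2/4$ with probability at least $1-\mu$.

Assume this event. In any variant, let $\hat d_j$ be the deficits of a strategy that minimizes $\hat\Lambda_j\circ D_j$. As a function of the deficits, $\Lambda_j\circ D_j$ is $\lambda$-strongly convex and is minimized on $\mathcal D_j(\xi_j)$ at $d_j^*$. Hence
$$\tfrac\lambda2\|\hat d_j-d_j^*\|^2\le2\gamma,$$
and so $\|\hat d_j-d_j^*\|\le\mu$.

*Playing.* The sampler for subgame $j$ is the construction of Lemma 2 applied to $\hat\Lambda_j$. It succeeds with probability at least $1-\delta\ge1-\mu$. On success, Lemma 3 places the deficits of every $\delta$-solution within $\mu$ of $\hat d_j$.

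The draw is private, so the strategy played is the average over draws. By convexity, its deficits are at most $d_j^*+3\mu\mathbf 1$ in every variant. No union bound over subgames is needed at this stage, so the gadget size is that of Theorem 1.

Combining this with (9) and the offline failure probability $\mu$, the expected exploitability is at most $\mathrm{OPT}+7\mu\le\mathrm{OPT}+\varepsilon$. ∎
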